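\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hW}{\hat{W}}
\newcommand{\bW}{\bar{W}}
\newcommand{\wplug}{\hat{w}}
\newcommand{\wperm}{\hat{w}_{0}}
\newcommand{\wrel}{\hat{w}_{\bar{\bar{0}}}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{Discovering Reliable Correlations\\Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When we search data for correlated sets of attributes, we want a score that does not reward chance and an algorithm that does not try every candidate. Can we have both? Mandros, Boley, and Vreeken proposed the \emph{reliable normalized total correlation} for this task. They left the complexity of maximizing it open and suggested that it is NP-hard. In this paper we determine that complexity.

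For a table with $N$ entries, the uncorrected score can be maximized in polynomial time. The reliable score takes time $N^{\Theta(\log N)}$ under the exponential time hypothesis (ETH), which makes the problem neither polynomial nor NP-hard. Our main result is that even the crudest answer costs almost as much. Under randomized ETH, deciding whether the best set of binary attributes scores $1-o(1)$ or $o(1)$ takes time $N^{\log N/(\log\log N)^{O(1)}}$, for the efficient correction as well as for the exact permutation correction. Other estimators meet the same obstacle: telling whether $d$ categorical attributes contain $k$ that are almost perfectly correlated, or are exactly $k$-wise independent, takes time $d^{k/(\log k)^{O(1)}}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of attributes can be strongly correlated although no pair in it is. To discover such groups we need a multivariate score, and a way to optimize it over exponentially many subsets. The \textbf{normalized total correlation}~\cite{watanabe,mbv19} is a natural score. It makes no assumption on the distribution, and it ranges from $0$ for independent attributes to $1$ when one attribute determines the rest.

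Estimated naively, the score favors large sets, because any large set looks correlated in a small sample. Mandros, Boley, and Vreeken~\cite{mbv19} therefore subtract a correction for chance, and maximize the resulting \textbf{reliable normalized total correlation} by branch-and-bound and by greedy search. They pose the complexity of this problem as an open question, and propose to look for an NP-hardness proof. Their experiments raise a second question. Greedy search matched branch-and-bound on $47$ of $49$ datasets, so one may hope that some fast method always finds a good set, at least when the data contain an excellent one.

We answer both questions, as summarized in Table~\ref{tab:results}. The correction turns a polynomial problem into a quasi-polynomial one. Its exponent barely drops if we promise an almost perfect set, and ask only for a set whose score is not almost zero. Our contributions are as follows: we
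\begin{enumerate}[label=\roman*)]
\item maximize the plug-in score in polynomial time, and give matching quasi-polynomial bounds for the reliable score (Sec.~\ref{sec:opt}),
\item encode a formula as a code that contains a small, highly redundant set of words only if the formula is satisfiable (Sec.~\ref{sec:code}), and
\item deduce that telling almost perfect from almost no correlation needs nearly exhaustive search, for all corrected estimators of~\cite{mbv19} and, among sets of bounded size, for any method (Sec.~\ref{sec:hard}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{\textbf{Time to discover the top correlated set} in a table with $N$ entries. The lower bounds assume ETH (Thm.~\ref{th:exact}) and randomized ETH (Thm.~\ref{th:main}).}
\label{tab:results}
\begin{tabular}{llll}
\toprule
score & task & time & Thm.\\
\midrule
plug-in & maximize & $N^{O(1)}$ & \ref{th:plugin}\\
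reliable & maximize & $N^{\Theta(\log N)}$ & \ref{th:upper}, \ref{th:exact}\\
reliable & $1-o(1)$ vs.\ $o(1)$ & $N^{\log N/(\log\log N)^{O(1)}}$ & \ref{th:upper}, \ref{th:main}\\
\bottomrule
\end{tabular}
\end{table}

Several lines of work come close to ours. For the supervised counterpart of the score, exact maximization is NP-hard~\cite{mbv18}. Chan et al.~\cite{chan} maximize total correlation divided by the set size minus one through submodular minimization, and Theorem~\ref{th:plugin} adapts their argument. Alon et al.~\cite{alon} show that testing almost $k$-wise independence is hard if finding hidden cliques is, which is an average-case assumption. Quasi-polynomial complexity caused by solutions of logarithmic size is familiar from the VC dimension~\cite{py}, and our reductions follow the pattern of birthday repetition~\cite{aim}. The way we distribute clauses follows Dinur and Manurangsi~\cite{dm}, with much smaller overlaps. Finding sets with a small union is known to be hard to approximate under conjectures on random instances~\cite{cdm}, and, for sets of linear size, under a worst-case assumption~\cite{ks}. We need a different guarantee, namely that all sets of logarithmic size have almost no redundancy, together with a nearly optimal time bound. For this we use multiplicity codes~\cite{ksy} and an expansion argument of Kalev and Ta-Shma~\cite{kt}.

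Sec.~\ref{sec:prob} fixes notation and assumptions. Secs.~\ref{sec:opt} to~\ref{sec:hard} contain the proofs, and Sec.~\ref{sec:conc} discusses what remains open.

\section{Problem Definition}\label{sec:prob}

The input is a table $\mathbf{D}_n$ with $n$ rows over a set $\cI$ of $d$ categorical attributes, and $N=nd$. Attribute $X$ has domain size $S_X$, and we assume that no column is constant. Logarithms have base $2$ unless stated otherwise. For $\cX=\{X_1,\dots,X_m\}$ with $m\ge2$, the \textbf{total correlation} and its normalizer are
\begin{align*}
W(\cX)&=\sum_{X\in\cX}H(X)-H(\cX)\enspace,\\
\bW(\cX)&=\sum_{X\in\cX}H(X)-\max_{X\in\cX}H(X)\enspace,
\end{align*}
where $H$ is Shannon entropy. The normalized total correlation is $w=W/\bW\in[0,1]$. The \textbf{plug-in} versions $\hH,\hW,\wplug$ and the mutual information $\hat I$ refer to the empirical distribution. Inside an estimator, $\bW$ is empirical too.

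We recall the corrected estimators of~\cite{mbv19}. Let $\cX_i=\{X_1,\dots,X_i\}$, and let $m_0(\cX_{i-1},X_i)\ge0$ be the mean of $\hat I(\cX_{i-1};X_i)$ when column $X_i$ is permuted uniformly at random. The \textbf{permutation score} is
\begin{equation}\label{eq:perm}
\wperm(\cX)=\min\ \sum_{i=2}^m\frac{\hat I(\cX_{i-1};X_i)-m_0(\cX_{i-1},X_i)}{\bW(\cX)}\enspace,
\end{equation}
with the minimum taken over all orders of $\cX$. Its efficient relaxation, the \textbf{reliable score}, is
\[
\wrel(\cX)=\frac{\hW(\cX)-C(\cX)}{\bW(\cX)}\enspace,
\]
where, for an order with $S_{X_1}\ge\dots\ge S_{X_m}$,
\[
C(\cX)=\sum_{i=2}^m\log\frac{n+S_{X_1}\cdots S_{X_i}}{n-1}\enspace.
\]
Sets with fewer than two attributes score $0$. By~\cite[Prop.~2, Thm.~1]{mbv19}, every set satisfies
\begin{equation}\label{eq:order}
\wrel(\cX)\le\wperm(\cX)\le\wplug(\cX)\enspace,
\end{equation}
and the third corrected estimator of that paper lies between $\wrel$ and $\wperm$.

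Scores are real numbers, so to \textbf{maximize} a score means to find a set within $2^{-b}$ of the optimum, with $b$ given in unary. We consider the best set only. The lower bounds then also apply to listing several top sets.

We use the \textbf{exponential time hypothesis} through its standard consequence that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$~\cite{ipz}. \textbf{Randomized ETH} excludes bounded-error randomized algorithms as well. Throughout, $\nu$ is large, and ``variable'' means a Boolean variable of a formula. We need the quasi-linear PCP theorem.

\begin{proposition}[\cite{bs,dinur}, see \cite{dm}, Thm.~6]\label{prop:pcp}
There are constants $\epsilon_0,\Delta_0>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $\nu$ clauses to a 3-CNF formula $\psi$ with $M\le\nu(\log\nu)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta_0$ clauses, such that
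\begin{enumerate}[label=\alph*)]
\item if $\varphi$ is satisfiable, so is $\psi$, and
\item otherwise every assignment violates at least $\epsilon_0M$ clauses.
\end{enumerate}
\end{proposition}

By taking disjoint copies of $\psi$ we may assume $M\ge\nu$. We also use \textbf{McDiarmid's inequality}~\cite{mcd}: if $Z$ is a function of $t$ independent arguments, each of which can change it by at most $\beta$, then $\Pr[|Z-\E Z|\ge\lambda]\le2\exp(-2\lambda^2/(t\beta^2))$.

\section{Optimization}\label{sec:opt}

We first show that the difficulty of the problem comes from the correction. Although $\wplug$ is not submodular, comparing its optimum with a threshold is a submodular problem.

\begin{theorem}\label{th:plugin}
The plug-in score $\wplug$ can be maximized in polynomial time.
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$ and $X\in\cI$, define on the sets containing $X$
\[
F_{\theta,X}(\cX)=\theta\sum_{Y\in\cX\setminus\{X\}}\hH(Y)-\hW(\cX)\enspace.
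\]
This is joint entropy plus a modular function, so it is submodular. Moreover,
\begin{equation}\label{eq:thr}
\min_{X\in\cX}F_{\theta,X}(\cX)=\bW(\cX)\big(\theta-\wplug(\cX)\big)\enspace.
\end{equation}
A submodular function that can be evaluated to any precision in polynomial time can be minimized up to an additive $\delta$ in time polynomial in the input size and $\log(1/\delta)$, by the ellipsoid method on its Lov\'asz extension~\cite{gls}. For each ordered pair $X\ne X'$ we do so over the sets containing both. This minimizes~\eqref{eq:thr} up to $\delta$ over all sets of size at least two.

Since no column is constant, $\bW\ge1/n$. Hence, if the optimum of $\wplug$ is at least $\theta$, we find a set with $\wplug\ge\theta-n\delta$. Bisection on $\theta$ with $\delta=2^{-b-2}/n$ completes the algorithm.
\end{proof}

The correction limits the size of a solution, whatever the domain sizes are.

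\begin{theorem}\label{th:upper}
Let $\ell=\lceil\log n\rceil$. It holds that
\begin{enumerate}[label=\alph*)]
\item every $\cX$ with $|\cX|\ge\ell+\sqrt{2\ell}+1$ has $C(\cX)\ge\bW(\cX)$, and hence $\wrel(\cX)\le0$,
\item $\wrel$ can be maximized in time $(nb)^{O(1)}d^{\ell+O(\sqrt{\ell})}$, and
\item maximizing $\wrel$ is not NP-hard, unless ETH fails.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Let $m=\ell+u$ be the size of $\cX$, and let $B_i=\log(S_{X_1}\cdots S_{X_i})\ge i$. The term of $C(\cX)$ with index $i$ is positive and at least $B_i-\ell$. Therefore
\[
C(\cX)\ge B_m-\ell+\sum_{i=\ell+1}^{m-1}(i-\ell)=B_m-\ell+\frac{u(u-1)}2\enspace.
\]
For $u\ge\sqrt{2\ell}+1$ this is at least $B_m\ge\bW(\cX)$.

b) We evaluate all smaller sets.

c) A polynomial-time reduction followed by b) would decide satisfiability in time $2^{O(\log^2\nu)}$.
\end{proof}

The branch-and-bound algorithm of~\cite{mbv19} never expands a set with $1-C/\bW\le0$, so it already attains the bound in b). The next theorem shows that its exponent is optimal up to a constant factor. As in~\cite{mbv18}, we calibrate the correction by repeating rows.

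\begin{theorem}\label{th:exact}
Under ETH, no algorithm finds a set within $1/n$ of the optimum of $\wrel$ in time $N^{o(\log N)}$, even for binary data.
\end{theorem}
\begin{proof}
Let $k=\lceil\sqrt\nu\rceil$, and split the clauses of $\varphi$ into $k$ groups of at most $k$. Create a vertex for each group and each satisfying assignment to its variables. Join consistent assignments of different groups. This graph has $d\le k8^k$ vertices, and it has a $k$-clique if and only if $\varphi$ is satisfiable.

Let $\Delta=16^k\ge d$. Attach loops until every vertex lies on exactly $\Delta$ edges and loops, of which there are at most $\Delta^2$ in total. We use natural logarithms in this proof, which leaves the score unchanged. Set
\[
\lambda=\ln\Delta-1,\qquad r=\Big\lceil\frac43\cdot\frac{2^{k+1}}{\lambda k}\Big\rceil,\qquad n=r\Delta^3\enspace.
\]
The attributes are the vertices. Each edge or loop gives $r$ rows that are $1$ exactly on its endpoints, and all other rows are zero. Thus $N=2^{O(k)}$, and all columns have the same entropy $H_0\le1$. By Theorem~\ref{th:upper}, only sets of size $m=O(k)$ can have a positive score.

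Let such a set $\cX$ span $e$ edges, not counting loops, with inner degrees $d_v$. With $\pi=\Delta^{-3}$ and $f(z)=-z\ln z$, we have
\begin{align*}
\hW(\cX)={}&\sum_{v\in\cX}\big(f(\Delta\pi)-f((\Delta-d_v)\pi)\big)-ef(\pi)\\
&+mf(1-\Delta\pi)-f\big(1-(m\Delta-e)\pi\big)\enspace.
\end{align*}
We expand to first order, with total error $O(\pi k^3/\Delta)$. The sum gives $2e\pi(2\ln\Delta-1)$, the next term is $-3e\pi\ln\Delta$, and the second line gives $e\pi$. These add up to $e\pi\lambda$, so
\begin{equation}\label{eq:scaled}
\frac{H_0}{\pi\lambda}\,\wrel(\cX)=\frac{e}{m-1}-\kappa(m)+O(k^3/\Delta)\enspace,
\end{equation}
where $\kappa(m)=C(\cX)/(\pi\lambda(m-1))$ is positive and increasing in $m$. For $k-1\le m\le2k$ we have $C(\cX)=(1+o(1))2^{m+1}/n$, and so
\[
\kappa(m)=\Big(\frac34+o(1)\Big)\,2^{m-k}\,\frac{k}{m-1}\enspace.
\]

For a $k$-clique, \eqref{eq:scaled} equals $k/2-3/4+o(1)$. Every other set of size $k$ misses an edge, and is worse by at least $1/k$. For other sizes we use $e/(m-1)\le m/2$. If $m\le k-2$, the value is at most $k/2-1+o(1)$. If $m=k-1$, it is at most $k/2-7/8+o(1)$. If $m=k+u$ with $1\le u\le k$, then $\kappa(m)\ge(3/2-o(1))u$, and the value is at most $k/2-1+o(1)$. If $m>2k$, then $\kappa(m)\ge2^k/3$, and the value is negative.

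Thus a $k$-clique, if there is one, beats every set that is not a $k$-clique by at least $\pi\lambda/(kH_0)\ge r/(kn)>1/n$. The algorithm would find one in time $2^{o(k^2)}=2^{o(\nu)}$.
\end{proof}

\section{Hiding a Correlated Set}\label{sec:code}

The instances above have tiny scores, and say nothing about strong correlations. In this section we construct instances with an extreme gap. We describe them as codes. Later, each word will be an attribute and each symbol an independent random bit, so that words with many common symbols are correlated.

\begin{definition}
A \textbf{code} of prime length $p$ is a set $\cC$ of words $c:\F_p\to\Sigma$ in which no symbol occurs at two different positions. For $\cS\subseteq\cC$, we write $\Sigma(\cS)$ for the set of symbols that occur in $\cS$.
\end{definition}

We want a small set with $|\Sigma(\cS)|\ll p|\cS|$ if $\varphi$ is satisfiable, and $|\Sigma(\cS)|\approx p|\cS|$ for all small sets otherwise. We spread the formula over lines of a plane. A word is a partial assignment held by one line, and two lines can share a symbol where they cross if their assignments agree. The obstacle is that two similar assignments for the \emph{same} line would share most of their symbols, whether or not $\varphi$ is satisfiable. To prevent this, we store the assignment in a bivariate polynomial and include its derivatives in the symbols. This keeps words on one line apart, while words on different lines can still agree at every crossing.

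Fix an integer $s$ and a prime $p$ with
\begin{equation}\label{eq:params}
\log^3\nu\le s\le\nu^{1/100},\qquad \nu^{1/4}\le p\le\sqrt\nu/s^2\enspace,
\end{equation}
and let $k=sp$. The notation $\tO$ hides a fixed power of $s$. By a \textbf{line} we mean one of the $k$ lines $y=jx+y_0$ in $\F_p^2$ with slope $j\in\{0,\dots,s-1\}$. Each point lies on $s$ lines.

\subsection{Words on one line}

The first lemma is a variant of the argument of Kalev and Ta-Shma~\cite{kt}. For a tuple $g$ of univariate polynomials, let $g^{[s]}=(g,g',\dots,g^{(s-1)})$ list its formal derivatives.

\begin{lemma}\label{lem:private}
Let $\cG$ be a nonempty set of tuples, all of one length, of polynomials over $\F_p$ of degree less than $t\le p$. Suppose that $|\cG|st<2^s$. Then there is a $g\in\cG$ such that, for all but at most $st$ points $a\in\F_p$, no other $\tilde g\in\cG$ has $\tilde g^{[s]}(a)=g^{[s]}(a)$.
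\end{lemma}
\begin{proof}
The algebraic closure of $\F_p$ is infinite, so over it some linear combination of the components is injective on $\cG$. This map commutes with derivatives. We may therefore assume that $\cG$ consists of single polynomials over the closure.

For a multilinear polynomial $Q(Y_0,\dots,Y_{s-1})$, the polynomial $Q[g]=Q(g^{[s]})$ has degree less than $st$. Requiring $Q[g]=0$ for all $g\in\cG$ imposes at most $|\cG|st$ homogeneous linear conditions on $2^s$ coefficients. Hence there is a nonzero solution, and it is not constant. Choose one whose last occurring indeterminate $Y_r$ has the smallest index. Write $Q=Q_1Y_r+Q_0$, where $Q_1\ne0$ and $Q_0$ involve only $Y_0,\dots,Y_{r-1}$. By minimality, $Q_1[g]\ne0$ for some $g\in\cG$.

Let $a$ be a point that is not a root of $Q_1[g]$, which excludes at most $st$ points. Suppose that $\tilde g\ne g$ has $\tilde g^{[s]}(a)=g^{[s]}(a)$. Then $\rho=\tilde g-g$ vanishes at $a$ to some order $\omega$ with $r<\omega<p$. As $\omega<p$, the derivative $\rho^{(i)}$ vanishes to order exactly $\omega-i$ for $i\le r$. From $Q[\tilde g]=Q[g]=0$ we get
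\[
-Q_1[g]\,\rho^{(r)}=\big(Q_1[\tilde g]-Q_1[g]\big)\tilde g^{(r)}+Q_0[\tilde g]-Q_0[g]\enspace.
\]
The left side vanishes at $a$ to order exactly $\omega-r$. The right side lies in the ideal generated by $\rho,\dots,\rho^{(r-1)}$, so it vanishes to a higher order. This is a contradiction.
\end{proof}

\subsection{Words on different lines}

Let $\psi$ be the formula of Proposition~\ref{prop:pcp}. We draw a tuple $t_e$ for each clause $e$, and two tuples $t_v,t'_v$ for each of the at most $3M$ variables $v$. Each tuple consists of $s^{21}$ independent uniform lines. A line \textbf{owns} $e$ if it is in $t_e$. It owns $v$ if it is in $t_v$ or $t'_v$, or if it owns a clause containing $v$.

For a point $P$, let $V_P$ be the set of variables owned by at least two lines through $P$. For a line $L$, let $V_L$ consist of the variables that $L$ owns and those in $V_P$ for $P\in L$. A \textbf{local assignment} of $L$ is an assignment to $V_L$ that satisfies the clauses $L$ owns. Local assignments of two distinct lines \textbf{agree} if they coincide on the variables that both lines own.

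\begin{lemma}\label{lem:own}
With probability $1-o(1)$ it holds that
\begin{enumerate}[label=\alph*)]
\item $|V_L|=\tO(\nu/p)$ for every line $L$, and
\item if $\varphi$ is unsatisfiable, then for every choice of at most one local assignment per line, fewer than $k^2/s^{10}$ pairs agree.
\end{enumerate}
\end{lemma}
\begin{proof}
a) The owners of a variable are $\tO(1)$ independent uniform lines. Each equals $L$ with probability $1/k$. Any two pass through a common point of $L$ with probability at most $p(s/k)^2=1/p$. Hence $\E|V_L|=\tO(\nu/p)$. There are at most $7M$ tuples, and each affects at most three variables. By McDiarmid's inequality, $|V_L|$ exceeds its mean by $\sqrt M\log\nu=\tO(\nu/p)$ with probability $\exp(-\Omega(\log^2\nu))$. We take a union bound over the $k$ lines.

b) Let $\gamma=s^{-10}$, $\theta=\epsilon_0/12$, and $\beta=\theta\gamma^2$. Fix any graph $G$ on the lines with at least $\gamma k^2$ edges. Call an ordered pair of lines, possibly equal, \emph{poor} if they have fewer than $\beta k$ common neighbors.

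We use dependent random choice~\cite{fs}. Let $U$ be the neighborhood of a uniform line, and let $Y$ count the poor pairs in $U\times U$. Then $\E|U|^2\ge4\gamma^2k^2$ and $\E Y\le\beta k^2$. So we can fix a neighborhood $U$, depending only on $G$, with $|U|^2-Y/\theta\ge\gamma^2k^2$. It satisfies $|U|\ge\gamma k$ and $Y\le\theta|U|^2$.

Now draw the tuples. Let $L_e$ and $L_v$ be the first members of $t_e$ and $t_v$ that lie in $U$. An occurrence of $v$ in $e$ \emph{fails} if one of these does not exist, or if $t'_v$ contains no common neighbor of the two. Given that they exist, $L_e$ and $L_v$ are independent and uniform on $U$. The failure probability is therefore at most
\[
2(1-\gamma)^{s^{21}}+\theta+(1-\beta)^{s^{21}}\le\theta+3\exp(-\theta s)\le2\theta\enspace.
\]
The expected number of failures is at most $6\theta M=\epsilon_0M/2$, and each tuple affects $O(1)$ occurrences. So there are fewer than $\epsilon_0M$ failures, except with probability $\exp(-\Omega(M))$. There are at most $2^{k^2}$ graphs, and $k^2\le\nu/s^2=o(M)$. With probability $1-o(1)$, the bound thus holds for all $G$ at once.

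Suppose that some choice of local assignments has at least $\gamma k^2$ agreeing pairs, and let these be the edges of $G$. Every line in $U$ has a neighbor, and hence a local assignment. Give each variable $v$ the value assigned by $L_v$, or any value if $L_v$ does not exist. If the occurrence of $v$ in $e$ does not fail, then $L_e$ and $L_v$ both agree with one line in $t'_v$. All three own $v$, so they give it the same value. A clause $e$ without failures is thus satisfied, because $L_e$ satisfies it. Fewer than $\epsilon_0M$ clauses are violated, and so $\varphi$ is satisfiable.
\end{proof}

\subsection{The code}

\begin{theorem}\label{th:code}
Given $\varphi$ and $s,p$ as in~\eqref{eq:params}, a randomized algorithm computes in time $2^{\tO(\nu/p)}$ a code $\cC$ of length $p$ such that, with probability $1-o(1)$,
\begin{enumerate}[label=\alph*)]
\item if $\varphi$ is satisfiable, some $k$ words use only $p=k/s$ symbols at each position, and
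\item otherwise every $\cS\subseteq\cC$ with $|\cS|\le sk$ has
\[
|\Sigma(\cS)|\ge(1-3/s)\,p\,|\cS|\enspace.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We draw the tuples, stop if Lemma~\ref{lem:own}a) fails, and assume below that both parts of the lemma hold. Let $h=\lfloor p/(2s^2)\rfloor$. We work with tuples $f\in\F_p[x,y]^J$ of polynomials that have degree less than $h$ in each of $x$ and $y$.

\emph{Storing assignments.} Split the lines of each slope into $\lceil p/h\rceil$ groups of at most $h$. This gives $O(s^3)$ groups. Assign to the groups disjoint sets of $u=\Omega(h/s^3)$ abscissas each, taken from $\{0,\dots,h-1\}$. The \emph{anchors} of a line are its $u$ points above the abscissas of its group. Different lines have different anchors, and each of the $h$ abscissas carries at most $h$ anchors. By interpolating in $y$ and then in $x$, we can prescribe the values of $f$ at all anchors arbitrarily.

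Let $J=1+\lfloor\max_L|V_L|/u\rfloor$, so that $hJ=\tO(\nu/p)$. The values of $f$ at the anchors of $L$ consist of $uJ$ field elements, and we reserve one for each variable in $V_L$. We call $f$ \emph{valid on $L$} if the reserved elements lie in $\{0,1\}$ and form a local assignment $\alpha$ of $L$.

\emph{Words.} Let $\partial_j=\partial_x+j\partial_y$ be the derivative along slope $j$. For $\mathbf i\in\{0,\dots,s-1\}^s$ let $\partial^{\mathbf i}=\partial_0^{i_0}\cdots\partial_{s-1}^{i_{s-1}}$. The \emph{view} of $f$ from the line $L:y=jx+y_0$ is the tuple
\[
f_L(x)=\big(\partial^{\mathbf i}f(x,jx+y_0)\big)_{\mathbf i\,:\,i_j=0}
\]
of polynomials of degree less than $2h$. It contains the restriction of $f$ to $L$, so it determines validity on $L$ as well as $\alpha$. For each line $L$ and each valid view we create one word. Its symbol at position $a$ is
\begin{equation}\label{eq:symbol}
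\Big(P,\ \big(\partial^{\mathbf i}f(P)\big)_{\mathbf i},\ \alpha|_{V_P}\Big),\qquad P=(a,ja+y_0)\enspace.
\end{equation}
By the chain rule, the middle entry is a fixed rearrangement of $f_L^{[s]}(a)$. So the word depends only on $L$ and the view, and it determines both.

The view is a linear function of the restrictions to $L$ of the derivatives $\partial_x^i\partial_y^{i'}f$ with $i,i'<s^2$. The views from $L$ hence form a linear space of dimension at most $2hJs^4=\tO(\nu/p)$. We can list them, and write down all words, in time $2^{\tO(\nu/p)}$.

a) Take a satisfying assignment of $\psi$, and one $f$ that stores its restriction to $V_L$ at the anchors of every $L$. The views of $f$ give $k$ words. In these, the symbol~\eqref{eq:symbol} depends only on $P$, and each position has $p$ points.

b) Let $m=|\cS|\le sk=s^2p$. Let $\cS_L$ be the words of $\cS$ on line $L$, and let $m_L=|\cS_L|$. Writing $I_{LL'}=|\Sigma(\cS_L)\cap\Sigma(\cS_{L'})|$ for distinct lines, we have
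\begin{equation}\label{eq:bonf}
|\Sigma(\cS)|\ge\sum_L|\Sigma(\cS_L)|-\sum_{\{L,L'\}}I_{LL'}\enspace.
\end{equation}

Lemma~\ref{lem:private} applies with $t=2h$, because $st\le p/s$ and $mst\le sp^2\le\nu<2^s$. So every nonempty subset of $\cS_L$ has a word with at least $(1-1/s)p$ symbols that the others do not use. Removing such words one at a time shows that the first sum in~\eqref{eq:bonf} is at least $(1-1/s)pm$.

It remains to bound the second sum by $2pm/s$. Words on distinct lines can share a symbol only at the crossing point, so $I_{LL'}\le\min\{m_L,m_{L'}\}$. If $m\le p/s$, the sum is at most $m^2\le pm/s$. Now let $m>p/s$, and call $L$ \emph{heavy} if $m_L>s^3$. There are at most $p/s$ heavy lines, and pairs that include one contribute at most $pm/s$.

From every other nonempty $\cS_L$ pick one word, uniformly and independently. Distinct common symbols of $\cS_L$ and $\cS_{L'}$ come from distinct pairs of words. Hence the two picked words share a symbol with probability at least $I_{LL'}/s^6$. If they share one at $P$, their local assignments agree, since $V_P$ contains all variables that both lines own. Taking expectations in Lemma~\ref{lem:own}b), these pairs contribute at most
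\[
s^6\cdot k^2/s^{10}=p^2/s^2\le pm/s\enspace.\qedhere
\]
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now turn the code into a distribution, with one attribute $X_c$ for each word $c$. We identify sets of attributes with sets of words. The number of attributes is $d=|\cC|\le2^{\tO(\nu/p)}$. We condition on the success of Theorem~\ref{th:code}, and assume $d\ge k$, since otherwise $\varphi$ is unsatisfiable.

\subsection{Corrected estimators}

To generate one row, draw a uniform position $a\in\F_p$ and an independent fair bit $R_\sigma$ for each symbol $\sigma$, and set
\begin{equation}\label{eq:binary}
X_c=R_{c(a)}\enspace.
\end{equation}
Every attribute is a fair bit. Let $\mu_a(\cX)$ be the number of symbols that $\cX$ uses at position $a$.

\begin{lemma}\label{lem:pop}
For the distribution~\eqref{eq:binary} it holds that
\begin{enumerate}[label=\alph*)]
\item if $\varphi$ is satisfiable, some set of $k$ attributes takes at most $p2^p$ joint values, and has $w\ge1-2/s$, and
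\item otherwise every set $\cX$ of $2\le m\le sk$ attributes has $H(\cX)\ge\E_a\mu_a(\cX)\ge(1-3/s)m$, and $w(\cX)\le6/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $a$, a set $\cX$ is uniform on $2^{\mu_a(\cX)}$ values. The set of Theorem~\ref{th:code}a) thus takes at most $p2^p$ values, and has $1-w\le(p+\log p)/(k-1)\le2/s$. For b), we have $H(\cX)\ge H(\cX\mid a)=\E_a\mu_a(\cX)=|\Sigma(\cX)|/p$. Theorem~\ref{th:code}b) gives $W(\cX)\le3m/s$, while $\bW(\cX)=m-1\ge m/2$.
\end{proof}

The lemma controls only small sets, whereas the optimization problem has no size constraint. In our main theorem, the correction takes care of the large sets.

\begin{theorem}\label{th:main}
Assume randomized ETH. Consider the task of distinguishing binary tables in which some set has $\wrel\ge1-\epsilon$ from those in which every set has $\wperm\le\epsilon$.
\begin{enumerate}[label=\alph*)]
\item There is a constant $c_0$ such that, for $\epsilon=1/\log\log N$, no randomized algorithm solves it in time $N^{\log N/(\log\log N)^{c_0}}$.
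\item For every $\zeta>0$ there is a $\delta>0$ such that, for $\epsilon=(\log N)^{-\delta}$, none solves it in time $N^{(\log N)^{1-\zeta}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We fix $s$ at the end. Choose a prime $p$ between $\sqrt\nu/(2s^2)$ and $\sqrt\nu/s^2$, and let $\eta=s^{-1/2}$. The table consists of $n=2^k$ independent rows drawn from~\eqref{eq:binary}. It is computed in time $2^{\tO(\sqrt\nu)}$, and
\begin{equation}\label{eq:size}
\nu^{1/3}\le k\le\log N\le\tO(\sqrt\nu)\enspace.
\end{equation}

\emph{Empirical entropies.} We claim that, with probability $1-o(1)$, all sets $\cX$ of size $m\le2k$ satisfy
\begin{equation}\label{eq:emp}
\hH(\cX)\ge H(\cX)-\log(1+2^m/n)-n^{-1/4}\enspace.
\end{equation}
The argument is standard~\cite{ak,paninski}. Let $\pi$ be the distribution of $\cX$, and $Z$ its value in the first row. Given $Z$, the empirical frequency of $Z$ has mean at most $\pi(Z)+1/n$. Applying Jensen's inequality twice,
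\begin{align*}
\E\hH(\cX)&\ge-\E\log\big(\pi(Z)+1/n\big)\\
&=H(\cX)-\E\log\Big(1+\frac1{n\pi(Z)}\Big)\\
&\ge H(\cX)-\log(1+2^m/n)\enspace.
\end{align*}
One row changes $\hH(\cX)$ by $O((\log n)/n)$. So~\eqref{eq:emp} fails with probability $\exp(-\Omega(\sqrt n/\log^2n))$. There are only $2^{\tO(\nu)}$ sets, and the claim follows. In particular, every column has entropy $1-o(1)$, so every set of size $m\ge2$ has $\bW\ge m/3$.

\emph{Satisfiable case.} The set of Lemma~\ref{lem:pop}a) has $\hH(\cX)\le p+\log p$. Its correction is $O(\sum_{i\le k}2^i/n)=O(1)$. Therefore
\[
1-\wrel(\cX)\le\frac{\hH(\cX)+C(\cX)}{\bW(\cX)}=O(1/s)\enspace.
\]

\emph{Unsatisfiable case, small sets.} Let $m^*=\lceil(1+2\eta)k\rceil\le2k$. For $2\le m\le m^*$, Lemma~\ref{lem:pop}b) and~\eqref{eq:emp} give
\begin{equation}\label{eq:small}
\hW(\cX)\le\frac{3m}s+\log(1+2^{m-k})+n^{-1/4}=O(\eta m)\enspace.
\end{equation}
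Indeed, the logarithm is $O(2^{-k/2})$ for $m\le k/2$, and at most $2\eta k+2$ otherwise. Hence $\wperm(\cX)\le\wplug(\cX)=O(\eta)$.

\emph{Unsatisfiable case, large sets.} Call a row \emph{repeated} on a set if another row has the same values on it. Fix a set of $m^*$ attributes. By Lemma~\ref{lem:pop}b), the nonnegative quantity $m^*-\mu_a$ has mean at most $6\eta^2k$. By Markov's inequality, $\mu_a\ge(1+\eta)k$ with probability at least $1-6\eta$. A row drawn with such an $a$ is uniform on at least $2^{(1+\eta)k}$ values, so it is repeated with probability at most $2^{-\eta k}\le\eta$. The expected fraction of repeated rows is thus at most $7\eta$, and one row changes this fraction by $O(1/n)$. By McDiarmid's inequality and a union bound, with probability $1-o(1)$ it is at most $8\eta$ for all sets of size $m^*$. The same then holds for their supersets.

Now take any set of size $m>m^*$, in any order. The numerators in~\eqref{eq:perm} with $i\le m^*$ sum to at most $\hW(\cX_{m^*})$, which is $O(\eta m^*)$ by~\eqref{eq:small}. For $i>m^*$, let $\tilde X_i$ be the randomly permuted column. It has the same entropy as $X_i$, so the numerator equals
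\[
\E\hH(\tilde X_i\mid\cX_{i-1})-\hH(X_i\mid\cX_{i-1})\enspace.
\]
Rows that are not repeated on $\cX_{i-1}$ contribute nothing to a conditional entropy, and the others contribute at most one bit times their frequency. So this numerator is at most $8\eta$. Summing over $i$ gives $\wperm(\cX)=O(\eta)$.

\emph{Parameters.} For a), take $s=\lceil\log^3\nu\rceil$. By~\eqref{eq:size} we have $\frac13\log\nu\le\log\log N\le\log\nu$, so $\eta=o(\epsilon)$. Also $\log^2N\le\nu(\log\nu)^{O(1)}$. For large $c_0$, the algorithm would decide $\varphi$ in time $2^{o(\nu)}$.

For b), take $s=\lceil\nu^{3\delta}\rceil$ with $\delta$ small. Then $\log N\le\nu^{1/2+O(\delta)}=o(\nu)$, and again $\eta=o(\epsilon)$. If $\delta$ is small enough in terms of $\zeta$, then $(\log N)^{2-\zeta}=o(\nu)$, with the same contradiction.
\end{proof}

By~\eqref{eq:order}, the theorem applies to every estimator between $\wrel$ and $\wperm$, including all three corrected estimators of~\cite{mbv19}. The hardness is therefore not caused by the relaxations that make $\wrel$ easy to evaluate. It also follows that no polynomial-time heuristic approximates the optimum of $\wrel$ within a constant factor, or within any fixed additive error below $1$.

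\subsection{Arbitrary estimators}

Last, we let an algorithm draw samples at will and process them in any way. Suppose that there are $d$ attributes, each uniform on $q$ values, and that we look for a strongly correlated set of a given size $k$. Exhaustive search with the plug-in estimator takes time $q^{O(k)}d^{k+O(1)}$.

\begin{theorem}\label{th:any}
Assume randomized ETH. There is a constant $c_0$ such that no algorithm with access to samples can, in time $q^{O(k)}d^{k/(\log k)^{c_0}}$, distinguish the case that some $k$ attributes have $w\ge1-1/\log k$ from
\begin{enumerate}[label=\alph*)]
\item the case that all sets of at most $k\log k$ attributes have $w\le1/\log k$, where $q=2$, or from
\item the case that all sets of at most $k\log k$ attributes are mutually independent, where $q\le2^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $s=\lceil\log^3\nu\rceil$ and a prime $p$ between $\nu^{1/4}$ and $2\nu^{1/4}$. Then $\log k=\Theta(\log\nu)$, $k\log d=\tO(\nu)$, and $q^{O(k)}=2^{\tO(\sqrt\nu)}$. For large $c_0$, the running time is $2^{o(\nu)}$. Building the code and generating a sample also take time $2^{o(\nu)}$.

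a) We use the distribution~\eqref{eq:binary} and Lemma~\ref{lem:pop}.

b) Let $g=\lceil p/2\rceil$ and $q=2^g$, and draw a uniform $g\times p$ matrix $A$ over $\F_2$. It keeps rank $g$ after the deletion of any $6p/s$ or fewer columns, except with probability $2^{o(p)}\,2^{g-(1-6/s)p}=o(1)$. Fix such an $A$. With independent fair bits $R_\sigma$, define
\[
X_c=A\cdot\big(R_{c(a)}\big)_{a\in\F_p}\in\F_2^g\enspace.
\]
The $p$ symbols of a word are distinct, so $X_c$ is uniform.

If $\varphi$ is satisfiable, the $k$ words of Theorem~\ref{th:code}a) involve $p^2$ bits in total. They have $1-w\le p^2/((k-1)g)\le3/s$.

Otherwise, take any set $\cX$ of $1\le m\le sk$ words. The number of symbols used by exactly one of them is at least
\[
2|\Sigma(\cX)|-pm\ge(1-6/s)\,pm\enspace.
\]
So some word $c$ has at least $(1-6/s)p$ symbols that no other word of $\cX$ uses. The corresponding columns of $A$ have rank $g$. Hence $X_c$ is uniform even given all other attributes of $\cX$. By induction on $m$, the attributes of $\cX$ are mutually independent.
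\end{proof}

Part b) is not tied to total correlation as the measure of success. The reduction can check a proposed set for independence by Gaussian elimination. It is therefore just as hard to report \emph{any} dependent set of at most $k\log k$ attributes, given that some $k$ attributes are almost perfectly correlated.

\section{Conclusion}\label{sec:conc}

We determined the cost of discovering reliable correlated sets. Without the correction for chance, the problem is polynomial. With it, the problem takes time $N^{\Theta(\log N)}$ under ETH, and under randomized ETH almost the same time is needed to tell nearly perfect correlation from nearly none. Branch-and-bound is thus close to optimal in the worst case, and the success of greedy search in practice must rest on properties of the data.

Several questions remain. Our bounds are asymptotic and have large constants, and it would be useful to find checkable conditions under which greedy search is accurate. The exponent in Theorem~\ref{th:main} loses a power of $\log\log N$, partly in the PCP theorem and partly in our code. Theorem~\ref{th:any} leaves open whether exact independence is equally hard for binary attributes, and it does not cover methods that report much larger sets. Finally, Theorem~\ref{th:upper} is specific to $\wrel$, so maximizing the permutation score $\wperm$ may still be NP-hard.

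\end{document}
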